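# EXTINCTION OF LAGRANGIAN PARTICLES LOCALIZED AROUND A MOVING SENSOR. A WIDER BALL CAN SHORTEN THE LIFETIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** To filter mobile measurements in a turbulent flow, Baehr keeps $N$ Lagrangian particles in a ball around the sensor by a genetic selection. The algorithm stops when all the particles leave the ball together. We estimate this extinction time for a one-dimensional discrete Langevin model with a constant force and a friction that is small on the scale of the ball. For particles released at rest in a ball of large fixed width $H$, the mean lifetime is $\exp(Ne^{-\Theta(\sqrt H)})$ as $N\to\infty$. Once $H$ exceeds a multiple of $\log^2N$, particles released at rest from the downstream edge die out, with high probability, in a time at most polynomial in $N$. For the same release, without friction and with $H\ge n^2$, the critical number of particles for accuracy over $n$ steps is $\exp(n/(4\sqrt3\,\sigma^2)+o(n))$, where $\sigma^2$ is the variance of the velocity noise.

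**Résumé.** Nous estimons le temps d'extinction de $N$ particules lagrangiennes maintenues dans une boule par sélection génétique, pour un modèle de Langevin discret en dimension un, à force constante et à faible frottement. Élargir la boule peut rendre au plus polynomiale en $N$ une durée de vie qui était exponentielle. Sans frottement, dans une boule assez large et pour un départ au repos du bord aval, nous déterminons le taux de croissance exact du nombre de particules nécessaire à l'estimation.

**Mathematics Subject Classification.** 65C35; 65C05; 60J85; 60K35; 82C31.

*Keywords and phrases:* Feynman-Kac, genetic selection, extinction time, Lagrangian model.

## INTRODUCTION

A sensor moving through a fluid observes only the fluid near its path. Baehr [1] models such measurements by a Lagrangian process, with a position and a velocity, conditioned to remain in a ball that follows the sensor. In the particle approximation, each particle that leaves the ball is replaced by a copy of one that remains. The algorithm stops at the first time $\tau$ when none remains. Theorem 2.3 of [1], taken from Del Moral [7, Theorem 7.4.1], states that

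$$\mathbb P(\tau\le n)\le a(n)e^{-N/b(n)}. \tag{1}$$

Baehr notes that (1) is not optimal, leaves the estimation of $\tau$ open, and suggests taking the balls wide enough. We determine how far (1) can be improved for a Lagrangian model of this kind, and we show that wide balls can be much worse than narrow ones.

The usual lower bound on the extinction probability comes from making all the particles leave in one step (see [10, Section 3.1] and [9, Section 9]). In a ball of width $H$ it gives $e^{-CH^2N}$, which leaves room for a large gain from widening. For classes of models with strictly positive potentials, $O(\log n)$ particles give accuracy over $n$ steps [8, 10], and Lyapunov conditions give time-uniform errors [9]. In continuous time the algorithm becomes the Fleming-Viot system. At fixed $N$, that system can die because of a singular drift [3] or an irregular domain [11]. On the other hand, Brownian particles pushed by a constant drift toward the end of a half-line form an ergodic system [12]. We know of no earlier result in which enlarging the domain reduces the lifetime from exponential to polynomial in $N$.

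Section 1 defines the model, which is one-dimensional, with a constant force and a friction small on the scale of the ball. Section 2 gives three technical lemmas. In Section 3 we prove that, for large $H$, particles released at rest and $n\ge300\sqrt H$, the best constant in (1) is

$$b(n)=e^{\Theta(\sqrt H)}$$

(Theorem 3.5). We then prove that, for $H\ge C\log^2N$ and a release at rest in the downstream half of the ball, the system dies with high probability within $N^C$ steps plus a multiple of the time needed to fall to the edge (Theorem 3.6). Section 4 concerns accuracy in a wide ball, without friction and for a release at rest from the edge. There we find the exact exponential growth rate of the required number of particles (Theorem 4.2).

The early extinction is caused by inertia. A rare particle is thrown far upstream, and its descendants take over the population while the other families are killed. They then fall back together, too fast for selection to slow them down. Takeover by a rare leader is familiar from branching systems with selection [2, 4]. The work here is to prove that the fall is fatal, although the intensity of selection has no a priori bound.

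## 1. ACQUISITION ALONG A STRAIGHT PATH

We work in the frame of the sensor, in dimensionless variables.

**Definition 1.1** (Lagrangian model). *Let $\sigma,s>0$ and $1\le H\le\infty$. The chain $Z_n=(X_n,V_n)\in\mathbb R^2$ is given by*

$$Z_{n+1}=A(Z_n)+(s\zeta_{n+1},\sigma\omega_{n+1}),\qquad A(x,v)=\big(x+v,\ (1-\gamma)v-1\big),$$

*where the $\zeta_n,\omega_n$ are independent standard Gaussian variables. The friction satisfies*

$$0\le\gamma\le10^{-8}H^{-1/2}, \tag{2}$$

*so that $\gamma=0$ if $H=\infty$. The ball is represented by $D=\{(x,v):0\le x\le H\}$.*

Assumption (2) holds throughout. The positive constants $c,C$ may change from line to line. Unless otherwise stated, they and the meaning of "large" depend only on $\sigma$ and $s$. Numerical constants are not optimized. We put $\nu=\sigma^2+s^2$.

**Example 1.** A sensor crosses a flow at constant relative speed $U$. Take the discrete Langevin model of [1, (6) and (8)] with constant coefficients, no pressure gradient, and the mean velocity frozen at $-U$:

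$$X'_{n+1}=X'_n+V'_n\Delta t+\sigma^X\Delta W_n^X,\qquad V'_{n+1}=V'_n-\frac{V'_n+U}{T_L}\Delta t+\sqrt{C_0\varepsilon}\,\Delta W_n^V.$$

The ball is $|X'|\le r$. Put $g=U/T_L$, $X=(X'+r)/(g\Delta t^2)$ and $V=V'/(g\Delta t)$. We obtain Definition 1.1 with

$$H=\frac{2r}{g\Delta t^2},\qquad\gamma=\frac{\Delta t}{T_L},\qquad\sigma^2=\frac{C_0\varepsilon}{g^2\Delta t},\qquad s^2=\frac{(\sigma^X)^2}{g^2\Delta t^3}.$$

Assumption (2) says that $r/(UT_L)$ is small.

**Example 2.** If the relaxation term is replaced by a constant pressure force $-g$, then $\gamma=0$ and every width is allowed.

Let $\mathcal S_n=\{Z_1,\dots,Z_n\in D\}$ and $q_n(z)=\mathbb P_z(\mathcal S_n)$. The predicted acquisition law is $\chi_n=\mathrm{Law}(Z_n\mid\mathcal S_{n-1})$. We approximate it with the selection kernel $S^Z$ of [1, Section 2.1], which is the acceptance/rejection step of the filter in [1, Section 4.1].

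**Definition 1.2** (Particle system). *Start from $\hat\xi_0\in D^N$. At time $n\ge1$, each $\hat\xi^i_{n-1}$ independently makes one step of the chain and becomes $\xi_n^i$. If no $\xi_n^i$ is in $D$, the system stops and $\tau=n$. Otherwise the particles in $D$ are kept, and each other particle is replaced by a copy of one of them, chosen independently and uniformly. This gives $\hat\xi_n$.*

The empirical measures of $\xi_n$ and $\hat\xi_n$ are denoted by $\chi^N_n$ and $\hat\chi^N_n$. They are zero when extinction leaves them undefined. We put

$$\Gamma_0=1,\qquad\Gamma_n=\prod_{p=1}^n\chi_p^N(D).$$

Each particle carries its ancestral path, so the empirical measures also act on functions of paths.

## 2. TECHNICAL LEMMAS

The first two lemmas do not use the form of the dynamics. They hold, with the same proofs, for any killing rule that depends on the past of the path, and from any starting time. The first is the standard martingale decomposition [7, Section 7.4].

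**Lemma 2.1.** *Let $F$ be a function of $(Z_0,\dots,Z_n)$ with values in $[0,1]$. Put $\phi_p=\mathbb E[F1_{\mathcal S_{n-1}}\mid Z_0,\dots,Z_p]$ and $\bar F=\hat\chi^N_0(\phi_0)$. Then*

$$\bar F,\quad\Gamma_0\chi_1^N(\phi_1),\quad\Gamma_1\hat\chi_1^N(\phi_1),\quad\Gamma_1\chi_2^N(\phi_2),\quad\dots,\quad\Gamma_{n-1}\chi_n^N(\phi_n)$$

*is a martingale. An increment leading to a term with $\phi_p$ has conditional variance at most $\Gamma_{p-1}\|\phi_p\|_\infty/N$ times the preceding term. Moreover, for $t>0$,*

$$\mathbb E[\Gamma_{n-1}\chi_n^N(F)]=\bar F, \tag{3}$$

$$\mathbb P\big(|\Gamma_{n-1}\chi_n^N(F)-\bar F|\ge t\big)\le2e^{-Nt^2/n}. \tag{4}$$

*Proof.* At a mutation, the martingale property is the tower property. For $p<n$, the function $\phi_p$ vanishes on killed paths. Hence selection gives $\hat\chi_p^N(\phi_p)$ the conditional mean $\chi^N_p(\phi_p)/\chi^N_p(D)$, and the denominator is compensated by $\Gamma_p/\Gamma_{p-1}$. If there is no survivor, both terms are zero.

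Given the past, each term is a known factor, at most $\Gamma_{p-1}/N$, times a sum of $N$ independent variables in $[0,\|\phi_p\|_\infty]$. The inequality $\phi_p^2\le\|\phi_p\|_\infty\phi_p$ gives the variance bound. The Azuma-Hoeffding inequality, applied to at most $2nN$ differences of range at most $1/N$, gives (4). ∎

For $F=1_D(Z_n)$, the variable in (3) and (4) is $\Gamma_n$. The next lemma bounds $\Gamma_n$ from below even when only one particle is likely to survive. Its form is suggested by the Gamma limit law of the Yule process.

**Lemma 2.2.** *For every $\theta>0$,*

$$\mathbb E\big[(1+\theta\Gamma_n)^{-N}\big]\le\prod_{i=1}^N\Big(1-\frac{\theta}{1+\theta}\,q_n(\hat\xi_0^i)\Big).$$

*In particular, if $m\ge1$ initial particles satisfy $q_n\ge1-\delta$, then for every $\alpha>0$,*

$$\mathbb P(N\Gamma_n\le\alpha m)\le e(\alpha+\delta). \tag{5}$$

*Proof.* Put $a_p=\theta\Gamma_p/(1+\theta\Gamma_p)$ and $\Pi_p=\prod_i(1-a_pq_{n-p}(\hat\xi_p^i))$, with $\Pi_p=1$ for $p\ge\tau$. It suffices for the first claim to show that $\Pi_p$ is a supermartingale.

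Suppose that the mutation at time $p$ leaves $S\ge1$ survivors, at which $q_{n-p}$ takes the values $r_1,\dots,r_S$, with average $\bar r$. Write $y=(N-S)/S$ and $a=a_p$. Then $a_{p-1}=(1+y)a/(1+ya)$. The mean of $\Pi_p$ over the selection is

$$(1-a\bar r)^{yS}\prod_{i\le S}(1-ar_i)\le\prod_{i\le S}e^{-yar_i}(1-ar_i)\le\prod_{i\le S}\Big(1-\frac{(1+y)ar_i}{1+yar_i}\Big)\le\prod_{i\le S}(1-a_{p-1}r_i).$$

We used $e^{-u}\le(1+u)^{-1}$ and $r_i\le1$. The final bound also holds for $S=0$. By independence, its mean over the mutation is $\Pi_{p-1}$.

For (5), take $\theta=1/\alpha$. On the event considered, $(1+\theta\Gamma_n)^{-N}\ge e^{-m}$. Its probability is therefore at most $\min(1,[e(\alpha+\delta)]^m)$. ∎

**Lemma 2.3.** *There is $\lambda=\lambda(\sigma,s)\ge1$ such that, for all $z_0,\dots,z_n\in D$,*

$$\mathbb P_{z_0}\big(\mathcal S_n,\ |Z_j-z_j|_\infty\le1\text{ for all }j\le n\big)\ge\exp\Big(-\lambda\sum_{j<n}\max\big(1,|z_{j+1}-A(z_j)|^2\big)\Big).$$

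*In particular, $q_n(x,0)\ge e^{-\lambda n}$ for $(x,0)\in D$.*

*Proof.* The set $D\cap\{|z-z_{j+1}|_\infty\le1\}$ has area at least $2$. From any point within sup-distance $1$ of $z_j$, the transition density on this set is at least $c\exp(-C|z_{j+1}-A(z_j)|^2)$. Multiply these bounds. For the last claim, take a constant sequence. ∎

## 3. THE EXTINCTION TIME

### 3.1. Extinction after a launch

For $z=(x,v)\in D$, define the free parabola and its landing time by

$$\pi_z(j)=x+jv-j^2/2,\qquad T(z)=v+\sqrt{v^2+2x}.$$

Fix a large integer $k\le3\sqrt H$, and put $\beta=10^{-8}k$ and $c_1=10^{-8}/(32\nu)$.

Write $A^j(z)=(\bar x_j,\bar v_j)$. A path $(x_j,v_j)$ issued from $z$ is *on course at step $j$* if

$$|v_j-\bar v_j|\le\tfrac12\sqrt{\beta j},\qquad|x_j-\bar x_j|\le\tfrac12\sqrt{\beta j^3}.$$

For the chain, these differences are centered Gaussian variables with variances at most $\nu j$ and $\nu j^3$. So, for every $z$, the probability of going off course within $130k$ steps is at most

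$$\delta:=520k\,e^{-\beta/(8\nu)}\le\alpha^3,\qquad\text{where }\alpha:=e^{-c_1k}. \tag{6}$$

Suppose that $|v|\le140k$ and $j\le4k$. Then $|\bar v_i|\le144k$ for $i\le j$, and (2) gives

$$|\bar v_j-v+j|\le144\gamma kj\le\tfrac14\sqrt{\beta j},\qquad|\bar x_j-\pi_z(j)|\le\tfrac14\sqrt{\beta j^3}+j/2.$$

In this range, a path on course at step $j$ therefore satisfies

$$|v_j-v+j|\le\sqrt{\beta j},\qquad|x_j-\pi_z(j)|\le\sqrt{\beta j^3}. \tag{7}$$

We call $z$ *safe for $j$ steps* if every path from $z$ that is on course at steps $1,\dots,j$ is in $D$ at those steps.

**Definition 3.1** (Launched configuration). *A configuration in $D^N$ is $k$-launched if:*

- *all positions are at most $3k^2/4$;*
- *either $H\le k^2/4$, or all velocities are at most $0.72k$;*
- *at least $\alpha N$ particles $z=(x,v)$ satisfy*

$$|v|\le k,\qquad10^{-4}jk\le\pi_z(j)\le H-10^{-4}k^2\quad(0\le j\le k). \tag{8}$$

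By (7), a particle satisfying (8) is safe for $k$ steps.

We cut each path $z_0,z_1,\dots$ into *windows* $[p_i,p_{i+1}]$ by setting

$$p_0=0,\qquad p_1=k,\qquad p_{i+1}=p_i+k_i,\quad k_i=\max\big(1,\lfloor T(z_{p_i})/2\rfloor\big)\quad(i\ge1).$$

The path is *regular* if it stays in $D$ and, in each window, the piece issued from the first point of that window is on course at every step.

**Lemma 3.2.** *Consider the regular paths issued from the particles of a $k$-launched configuration. None has $130k$ steps. Whenever such a path reaches a time $p_i$ with $i\ge1$, its state is safe for $k_i-1$ steps.*

*Proof.* Suppose that a regular path from $(x,v)$ completes the first window. Since $\bar x_j$ increases with $v$, we can compare with (7) at a moderate velocity. If $v<-k$, this gives $x_k<0$. If $v>0.72k$, then $H\le k^2/4$, whereas at $j=\lfloor0.72k\rfloor$ we get $x_j\ge0.259k^2-1>H$. Hence $-k\le v\le0.72k$, and (7) yields

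$$x_k\le k^2,\qquad-3k\le v_k\le-k/4.$$

Write $z_{p_i}=(h_i,-y_i)$ and $T_i=T(z_{p_i})$, so that $h_i=y_iT_i+T_i^2/2$. We prove by induction that, as long as $T_1,\dots,T_{i-1}\ge2$,

$$h_i\le(31/32)^{i-1}k^2,\qquad k/8\le y_i\le132k. \tag{9}$$

Assume (9) up to index $i$, and $T_i\ge2$. Then

$$T_i/4\le k_i\le T_i/2\le h_i/(2y_i)\le4k(31/32)^{i-1},$$

so (7) applies in this window. For $j\le k_i$, the parabola equals $h_i-y_ij-j^2/2$. By concavity it is at least $h_i/2\ge y_ij+j^2$. Also

$$\sqrt{\beta j^3}\le\beta j+j^2/4\le y_ij/2+j^2/4.$$

Thus a path on course stays in $[0,h_i]$, and $z_{p_i}$ is safe for $k_i$ steps. At the end of the window,

$$h_i-h_{i+1}\ge y_ik_i/2+k_i^2/4\ge y_iT_i/8+T_i^2/64\ge h_i/32.$$

Summing geometric series gives $\sum_{l\le i}k_l\le128k$ and $\sum_{l\le i}\sqrt{\beta k_l}\le128\sqrt{\beta k}<k/8$. With (7), this proves (9) for $i+1$.

A regular path that lasts long enough therefore starts, by time $129k$, a window with $T_i<2$. There $h_i<2y_i+2$ and $y_i\ge k/8$. In a window of length one that starts with velocity $-y$, the position decreases by at least $y-\sqrt\beta$, and $y$ decreases by at most $\sqrt\beta$. Since $k$ is large, the next two windows also have landing time less than $2$, and hence length one. After these three steps the position is less than $2-y_i+6\sqrt\beta<0$. ∎

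**Proposition 3.3.** *For large $k\le3\sqrt H$, a system started from a $k$-launched configuration satisfies*

$$\mathbb P(\tau>130k)\le Ne^{-c_1k/2}. \tag{10}$$

*If $H<\infty$, it also satisfies*

$$\mathbb P(\tau\le130k)\ge\exp\big(-CH^2Ne^{-c_1k/2}\big). \tag{11}$$

*Proof.* Consider an auxiliary system, with law $\tilde{\mathbb P}$, in which a particle is killed as soon as its path ceases to be regular. The replacement rule is unchanged. By Lemma 3.2, this system dies by time $130k$. Let $R$ be the total number of mutations at which a particle goes off course.

*Step 1: the mean of $R$.* Let $R_{p,j}$ count the particles that go off course at time $p+j$ in a window begun at time $p$.

For $p\ge k$, condition on the system after selection at time $p$. Let $m$ be the number of particles that begin a window of length at least $j$ at that time. If $m=0$, then $R_{p,j}=0$. Otherwise put $\Gamma'=\Gamma_{p+j-1}/\Gamma_p$, computed in the auxiliary system. By (3) and (6),

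$$\tilde{\mathbb E}[\Gamma'R_{p,j}]\le m\delta.$$

These $m$ particles are safe for $j-1$ steps. So each of their paths, continued by the chain, remains regular until time $p+j-1$ with probability at least $1-\delta$. We split according to whether $N\Gamma'>\alpha m$, and use (5) and $R_{p,j}\le N$:

$$\tilde{\mathbb E}R_{p,j}\le N\delta/\alpha+eN(\alpha+\delta).$$

For $p=0$ and $j\le k$, let $m\ge\alpha N$ be the number of particles satisfying (8). Now $\tilde{\mathbb E}[\Gamma'R_{0,j}]\le N\delta\le m\delta/\alpha$, and the same argument gives the bound $N\delta/\alpha^2+eN(\alpha+\delta)$.

Both bounds are at most $7N\alpha$. Hence

$$\tilde{\mathbb E}R\le7(130k)^2N\alpha\le Ne^{-c_1k/2}.$$

The two systems can be coupled so that they agree until a particle goes off course. This proves (10).

*Step 2: change of measure.* Record a run of either system by listing, at each time, the new states of the survivors, a symbol $\dagger$ for each killed particle, and the choices made at selection. For a given mutation, let $u$ be the conditional probability of leaving $D$. Let $u'$ be the conditional probability of staying in $D$ but going off course. Whatever the current state,

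$$u\ge\mathbb P(s\zeta_1>H)\ge e^{-CH^2}.$$

On the records of the auxiliary system, the density $\Lambda=d\tilde{\mathbb P}/d\mathbb P$ is the product of the factors $1+u'/u$ over the symbols $\dagger$. Each mutation contributes to $\log\Lambda$ a conditional mean

$$(u+u')\log(1+u'/u)\le u'+u'\log(1/u)\le CH^2u'.$$

Thus $\tilde{\mathbb E}\log\Lambda\le CH^2\tilde{\mathbb E}R$. All these records end in extinction by time $130k$, so Jensen's inequality gives

$$\mathbb P(\tau\le130k)\ge\tilde{\mathbb E}[1/\Lambda]\ge\exp(-\tilde{\mathbb E}\log\Lambda).$$

This proves (11). ∎

### 3.2. A ball of fixed width

To bound the lifetime from below, we show that a particle with a fair chance of surviving $\sqrt H$ steps can be brought to rest at moderate cost. Let $H$ be large and finite, and put $\ell=\lceil\sqrt H\rceil$.

**Lemma 3.4.** *If $z\in D$ and $q_\ell(z)\ge e^{-3\lambda\ell}$, then $q_n(z)\ge e^{-C\ell-\lambda n}$ for all $n\ge\ell$.*

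*Proof.* The noise vectors that realize $\mathcal S_\ell$ form a closed convex set. If this set is at distance $d$ from the origin, its Gaussian measure is at most $e^{-d^2/2}$. Hence there is a path $z_j=(x_j,v_j)$ in $D$, with $z_0=z$, whose residuals $e_j=z_{j+1}-A(z_j)$ satisfy $\sum_{j<\ell}|e_j|^2\le C\ell$.

In particular $\sum_{j<\ell}|e_j|\le C\ell$. It follows that $v_j=(1-\gamma)^jv_0+O(\ell)$ and $\sum_{j<\ell}v_j=O(\ell^2)$. Since $(1-\gamma)^j\ge1/2$, all the $v_j$ and $x_{j+1}-x_j$ are $O(\ell)$.

Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put $\psi_j=\psi(j/\ell)$ and

$$\tilde x_j=\psi_jx_j,\qquad\tilde v_j=\psi_{j+1}v_j+(\psi_{j+1}-\psi_j)x_j.$$

This path lies in $D$, joins $z$ to $(0,0)$ in $\ell$ steps, and has $\tilde v_j=O(\ell)$. It satisfies

$$\tilde x_{j+1}-\tilde x_j-\tilde v_j=\psi_{j+1}(x_{j+1}-x_j-v_j).$$

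The first and second differences of $\psi_j$ are $O(\ell^{-1})$ and $O(\ell^{-2})$. Since $x_j\le\ell^2$ and $\gamma\ell\le1$, we also get $\tilde v_{j+1}-\tilde v_j=O(1+|e_j|)$. The residuals of the new path are therefore $O(1+|e_j|)$. Extend it by the constant $(0,0)$ and apply Lemma 2.3. ∎

**Theorem 3.5.** *There are $c,C,H_0>0$, depending only on $\sigma$ and $s$, such that the following holds under (2) for $H_0\le H<\infty$ and all $N\ge1$.*

*(i) If the initial velocities are zero, then for all $n$,*

$$\mathbb P(\tau\le n)\le Cn\exp\big(-Ne^{-C\sqrt H}\big).$$

*(ii) For every initial configuration,*

$$\mathbb P(\tau\le300\sqrt H)\ge\exp\big(-Ne^{-c\sqrt H}-CH^2\big).$$

*Consequently, for particles released at rest,*

$$c\exp\big(Ne^{-C\sqrt H}\big)\le\mathbb E\tau\le\exp\big(Ne^{-c\sqrt H}+CH^2\big).$$

*Proof.* (i) We show that a fixed fraction of the particles keeps returning to a favorable set. A localization of this kind is used for positive potentials in [9].

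Put $a=e^{-3\lambda\ell}$ and $W_i=\hat\chi^N_{i\ell}(q_\ell)$. Call the time $i\ell$ *good* if $W_i\ge2a$. Time $0$ is good by Lemma 2.3.

Restart the system at a good time, which we relabel $0$. At least a fraction $a$ of the particles satisfy $q_\ell\ge a$. By (3) and Lemma 3.4, there is an integer $J=J(\sigma,s)\ge2$ such that

$$\mathbb E\Gamma_{J\ell}\ge ae^{-C\ell-\lambda J\ell}\ge2t,\qquad t:=e^{-2\lambda(J-1)\ell}.$$

By (4) and the Markov property, outside an event of probability at most

$$2e^{-Nt^2/(J\ell)}+2Je^{-Na^2/\ell}\le C\exp(-Ne^{-C\sqrt H}), \tag{12}$$

we have both $\Gamma_{J\ell}>t$ and $\Gamma_{(i+1)\ell}\le(W_i+a)\Gamma_{i\ell}$ for $1\le i<J$. If none of the times $\ell,\dots,(J-1)\ell$ were good, this would give $\Gamma_{J\ell}\le(3a)^{J-1}\le t$, a contradiction.

So a given good time is the last one with conditional probability at most (12). If $\tau\le n$, there is a last good time before $n$. A union bound proves (i).

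(ii) Take $k=\lceil2\sqrt H\rceil$ and $m=\lceil Ne^{-c_1k}\rceil$. Then $H\le k^2/4$, and every point of the box

$$B=[0,1]\times[0.6k,\,0.6k+1]$$

satisfies (8). Indeed, for $j\le k$ its parabola lies between $0.1jk$ and $0.18k^2+O(k)$. Thus any configuration with $m$ particles in $B$ is $k$-launched.

Suppose first that at least $m$ initial particles have $|v|\le2H$. With probability at least $e^{-CH^2m}$, a chosen set of $m$ of them moves into $B$ in one step. Selection keeps them, and we then apply (11).

Otherwise, all but fewer than $m$ particles have $|v|>2H$. Each of these stays in $D$ with probability at most $e^{-H^2/(2s^2)}$. The system then dies in one step with probability at least

$$e^{-CH^2m}\big(1-e^{-H^2/(2s^2)}\big)^N.$$

Both cases give (ii), because $m\le Ne^{-c_1k}+1$ and $130k+1\le300\sqrt H$.

The lower bound on $\mathbb E\tau=\sum_{n\ge0}\mathbb P(\tau>n)$ follows from (i). The upper bound follows by applying (ii) to successive blocks of time. ∎

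**Remark.** Let $N\to\infty$ in (ii). For $n\ge300\sqrt H$, inequality (1) forces $b(n)\ge e^{c\sqrt H}$, whatever $a(n)$ and the initial law may be. By (i), the value $b(n)=e^{C\sqrt H}$ is valid for all $n$ for a release at rest.

### 3.3. A wide ball

In a wide ball one launched particle is enough, and its launch has a probability that is only polynomially small.

**Theorem 3.6.** *There is $C=C(\sigma,s)$ such that the following holds under (2) for all large $N$. If $C\log^2N\le H\le\infty$ and all the particles start from $(x_0,0)$, with $0\le x_0\le H/2$, then*

$$\mathbb P\big(\tau>N^C+200\sqrt{x_0}\big)\le1/N.$$

*Proof.* Put $w=\lceil7c_1^{-1}\log N\rceil$.

*Step 1: one long flight is fatal.* Consider a configuration whose largest landing time $T$ satisfies $w\le T\le\sqrt H$, and whose positions are all at most $0.6T^2$. Take $k=\lfloor0.9T\rfloor$. All positions are at most $3k^2/4$, and all velocities are at most $T/2\le0.72k$. A particle $z=(x,v)$ with landing time $T$ has

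$$v=T/2-x/T,\qquad\pi_z(j)=x(1-j/T)+j(T-j)/2.$$

Hence $|v|\le T/2$ and $0.05jT\le\pi_z(j)\le0.725T^2$ for $j\le k$, so (8) holds. Since $c_1k\ge6\log N$, we have $\alpha N\le1$, and the configuration is $k$-launched. By (10), the system dies within $130T$ steps, except with probability $N^{-2}$.

If $x_0\ge w^2/2$, this applies at time $0$ with $T=\sqrt{2x_0}$ and proves the theorem. From now on we assume $x_0<w^2/2$, and we choose $C$ so that $H\ge4w^2$.

*Step 2: control before the first long flight.* Let $\rho$ be the first time at which a selected particle has landing time at least $w$. Let $\rho'$ be the first time at which one of the noises $s\zeta$, $\sigma\omega$ of some particle exceeds $w/10$ in absolute value.

Before $\rho$, every particle has $\pi_z(w)<0$, that is, $v<w/2-x/w$. Before $\rho'$, its next state therefore satisfies

$$x'\le(1-1/w)x+0.6w,\qquad v'\le0.6w.$$

By induction, at all times $n\le\rho$ with $n<\tau\wedge\rho'$, the positions are at most $0.6w^2$ and the velocities are at most $0.6w$. The landing times are then at most $2w$. So Step 1 applies at time $\rho$ if $\rho<\tau\wedge\rho'$.

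*Step 3: the cost of a launch.* We claim that, from any configuration with positions at most $w^2$,

$$\mathbb P(\rho\wedge\tau\le w^2+w)\ge N^{-C_1} \tag{13}$$

for some $C_1=C_1(\sigma,s)$.

Put $a=\sqrt{6\nu\log N}$. With probability at least $1/2$, no position noise exceeds $a$ during the first $w^2+1$ steps. On this event, a particle with velocity less than $-a-1$ descends by more than $1$ at its next step. So either $\tau\le w^2+1$, or some selected particle has $v\ge-a-1$ by time $w^2$.

Apply the strong Markov property at the first time there is such a particle. If $\rho$ has not yet occurred, its state $z_0=(x,v)$ satisfies $-a-1\le v<w/2$ and $x<w^2/2-wv\le w^2$. With $v_+=\max(v,0)$, put

$$z_j=(x+jv_++j^2/2,\ v_++j),\qquad1\le j\le w.$$

These points lie in $D$. The first residual $z_1-A(z_0)$ is $O(a)$, and the others are $O(1)$. A particle that stays in $D$ is never replaced. So Lemma 2.3 shows that the particle follows this path within distance $1$ with probability at least $e^{-C(a^2+w)}\ge N^{-C}$. Its landing time is then at least $2(w-1)\ge w$. This proves (13).

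*Step 4: conclusion.* Put $n_1=(w^2+w)\lceil N^{C_1+1}\rceil$. By Step 2 and (13), applied to successive blocks,

$$\mathbb P(\rho\wedge\tau\wedge\rho'>n_1)\le e^{-N}.$$

Also $\mathbb P(\rho'\le n_1)\le4Nn_1e^{-w^2/(200\nu)}\le N^{-2}$ for large $N$. Together with Step 1, this gives $\mathbb P(\tau>n_1+260w)\le e^{-N}+2N^{-2}\le1/N$. ∎

**Remark.** Take $\gamma=0$ and release the particles at rest at the sensor, so that $x_0=H/2$. In the ball of width $H_0$ they live for at least $e^{cN}$ steps, with probability tending to one. In the wider ball of width $C\log^2N$ they live for at most a power of $N$. The same holds for the release point $x_0=0$, where the two systems differ only in the position of the upstream edge. That edge protects the population by killing the particles that are thrown too far.

## 4. THE CRITICAL NUMBER OF PARTICLES

We now ask how many particles are needed for accuracy up to a horizon $n$. In this section $\gamma=0$, $n^2\le H\le\infty$, and the chain and all the particles start from $(0,0)$. All estimates are uniform in $H$. Write $q_m=q_m(0,0)$ and

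$$\mu=\frac3{8\sigma^2},\qquad\kappa=\frac1{4\sqrt3\,\sigma^2}.$$

The method is the truncation of a likelihood ratio, as used by Chatterjee and Diaconis [6] for importance sampling. We apply it at every intermediate time. The one-particle estimates are elementary Gaussian computations; see [5] for the corresponding first-passage problem in continuous time.

For $1\le m\le n$ we have

$$X_m=-\frac{m(m-1)}2+\sum_{i=1}^m\big(s\zeta_i+\sigma(m-i)\omega_i\big).$$

Put $\theta=3/(2\sigma^2m)$. Then $\log\mathbb Ee^{\theta X_m}=-\mu m+O(1)$. For $p\le m$ define

$$L^m_p=\log\frac{\mathbb E[e^{\theta X_m}\mid Z_0,\dots,Z_p]}{\mathbb Ee^{\theta X_m}},\qquad I^m_p=\frac{\theta^2}2\sum_{i\le p}\big(s^2+\sigma^2(m-i)^2\big).$$

Under the tilted law $\mathbb P^m=e^{L^m_m}\mathbb P$, the variables $\zeta_i$ and $\omega_i$ are shifted by $\theta s$ and $\theta\sigma(m-i)$. The variable $L^m_p$ is then Gaussian, with mean $I^m_p$ and variance $2I^m_p$. With $t=1-p/m$,

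$$I^m_p-\mu p=\mu m(t-t^3)+O(1)\le\kappa m+O(1). \tag{14}$$

The maximum is attained at $t=1/\sqrt3$.

**Lemma 4.1.** *There is $c_0>0$ such that, for large $n$ and uniformly in $1\le p\le m\le n$,*

$$q_m=e^{-\mu m+o(n)},\qquad\chi_m(D)=q_m/q_{m-1}\ge c_0, \tag{15}$$

$$\mathbb P(\mathcal S_m\mid Z_0,\dots,Z_p)\le Ce^{-\mu m+L^m_p}. \tag{16}$$

*For every $\eta>0$ there is $c_\eta>0$ such that, for $n$ large depending on $\eta$,*

$$\mathbb P\big(\mathcal S_m,\ \max_{p\le m}|L^m_p-I^m_p|>\eta n\big)\le q_me^{-c_\eta n}. \tag{17}$$

*Proof.* We have $1_{\mathcal S_m}\le e^{\theta X_m}\le Ce^{-\mu m+L^m_m}$. This gives (16) and $q_m\le Ce^{-\mu m}$.

For the lower bounds, first take $H=\infty$. Under $\mathbb P^m$, the mean of $X_p$ is $p^2(m-p)/(4m)+O(p)$. Shift every $\omega_i$ by a further $u\in(0,1)$, and shift $\zeta_1$ by a further $B$. If $B=B(u)$ is large, the mean of $X_p$ becomes at least $sB/2+\sigma up^2/4$ for $1\le p\le m$. Its variance is at most $\nu p^3$. Increasing $B$ if necessary, a union bound shows that $\mathcal S_m$ has probability at least $1/2$ under the shifted law, for all $m$.

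The total shift $h$ satisfies $|h|^2/2=\mu m+O(um)+O_u(1)$. Under the shifted law, the log-likelihood ratio has mean $|h|^2/2$ and variance $|h|^2$. Chebyshev's inequality gives $q_m\ge\frac14e^{-|h|^2/2-2|h|}$. Since $u$ is arbitrary, $q_m=e^{-\mu m+o(m)}$.

Still for $H=\infty$, the function $q_{m-1}(x,v)$ increases in both variables. Hence $q_m\ge\mathbb P(X_1\ge0,V_1\ge0)\,q_{m-1}$.

For finite $H\ge n^2$, the bound $\mathrm{Var}X_p\le s^2n+\sigma^2n^3/3$ gives $\mathbb P(\max_{p\le n}X_p>H)\le e^{-4\mu n+o(n)}$. So each $q_m$ changes by a factor $1+o(1)$, and (15) follows.

Finally, the left side of (17) is at most $Ce^{-\mu m}\mathbb P^m(\max_p|L^m_p-I^m_p|>\eta n)$. The variances $2I^m_p$ are $O(n)$, so the Gaussian tail bound and (15) give (17). ∎

**Theorem 4.2.** *Assume $\gamma=0$, $n^2\le H\le\infty$, and a start from $(0,0)$. For every $\epsilon>0$ there is $c=c(\sigma,s,\epsilon)>0$ such that the following holds for all sufficiently large $n$.*

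*(i) If $N\ge e^{(\kappa+\epsilon)n}$, then for every measurable $f:\mathbb R^2\to[0,1]$,*

$$\mathbb P\Big(\max_{1\le j\le n}|\chi^N_j(f)-\chi_j(f)|\le e^{-cn}\Big)\ge1-e^{-cn}.$$

*(ii) If $N\le e^{(\kappa-\epsilon)n}$, then*

$$\mathbb P\Big(\max_{1\le j\le n}|\chi^N_j(D)-\chi_j(D)|>c\Big)\ge1-e^{-cn}.$$

*Proof.* Put $\eta=\epsilon/4$. Constants may now depend on $\epsilon$.

(i) The case $j=1$ follows from (4). For $j=m+1\ge2$, let

$$G=\{L^m_p\le I^m_p+\eta n\text{ for all }p\le m\},$$

and apply Lemma 2.1 to $F=f(Z_j)1_G$. By (14), (15) and (16),

$$q_{p-1}\|\phi_p\|_\infty\le q_me^{(\kappa+\eta)n+o(n)}\qquad(1\le p\le m).$$

This also holds for $p=m+1$, since $\phi_{m+1}\le1$.

Delete from the martingale the increments with $\phi_p$ for which $\Gamma_{p-1}>e^{\eta n}q_{p-1}$. This condition is predictable. By (3) and Markov's inequality, a deletion occurs with probability at most $ne^{-\eta n}$. The original martingale has mean at most $q_m$, so the remaining increments have total variance at most

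$$\frac{2n}N\,q_m^2e^{(\kappa+2\eta)n+o(n)}\le q_m^2e^{-\eta n}.$$

By (3) and (17), the omitted term $\Gamma_m\chi_j^N(f1_{G^c})$ has mean at most $q_me^{-c_\eta n}$. Chebyshev's and Markov's inequalities now give

$$\big|\Gamma_m\chi^N_j(f)/q_m-\chi_j(f)\big|\le e^{-cn}$$

outside an event of probability $e^{-cn}$. Apply this also to $f=1$, take the quotient, and sum the exceptional probabilities over $j$.

(ii) Take $p=\lfloor(1-1/\sqrt3)n\rfloor$, so that $I^n_p=\mu p+\kappa n+O(1)$. Let $B=\{L^n_p\ge I^n_p-\eta n\}$, and let $K$ be the number of particles $\xi^i_p$ whose path belongs to $B$. Since $\mathbb Ee^{L^n_p}=1$, we have $\mathbb P(B)\le e^{-I^n_p+\eta n}$. By (3) and (15),

$$\mathbb E[\Gamma_{p-1}1_{K\ge1}]\le N\mathbb P(B)\le q_{p-1}e^{-2\eta n}.$$

If $K=0$, no later ancestral path belongs to $B$. So (3) and (17) give

$$\mathbb E[\Gamma_n1_{K=0}]\le\mathbb P(\mathcal S_n\cap B^c)\le q_ne^{-c_\eta n}.$$

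Hence there is $c'>0$ such that, with probability at least $1-e^{-c'n}$, we have $\Gamma_j<e^{-c'n}q_j$ for $j=p-1$ or for $j=n$.

On the other hand, suppose that $|\chi_i^N(D)-\chi_i(D)|\le c$ for all $i\le n$. Then (15) gives

$$\Gamma_j=\prod_{i\le j}\chi^N_i(D)\ge(1-c/c_0)^nq_j\qquad(j\le n).$$

For small $c$ the two events are incompatible, which proves (ii). ∎

**Remark.** Take $H=\infty$. If this algorithm satisfies $\mathbb E|\chi^N_j(D)-\chi_j(D)|\le C_j/\sqrt N$ for all $j$ and $N$, then (ii) forces $\max_{j\le n}C_j\ge e^{\kappa n/2-o(n)}$. Moreover, (i), (15) and Theorem 3.6 show that, for every $\epsilon>0$, with probability tending to one,

$$(4\sqrt3\,\sigma^2-\epsilon)\log N\le\tau\le N^C.$$

## 5. OUTCOMES AND OPEN QUESTIONS

For the model of Definition 1.1, we have found the order of $\log b(n)$ in the best form of the extinction bound (1). With a release at rest in a large ball, $b(n)$ can be chosen independently of the horizon, but it must grow like $e^{\Theta(\sqrt H)}$. At widths of order $\log^2N$, with a large enough constant, the lifetime is at most polynomial. In a wide ball without friction, and for a release at rest from the edge, the growth rate of the number of particles needed for accuracy is exactly $1/(4\sqrt3\,\sigma^2)$ per step. In the units of Example 2, this is $g^2/(4\sqrt3\,C_0\varepsilon)$ per unit of time, whatever the fixed time step and position noise.

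We have not matched the constants $c$ and $C$ of Theorem 3.5. On the half-line we have not proved a polynomial lower bound on the lifetime, which therefore lies somewhere between logarithmic and polynomial. The proofs do not cover higher dimensions, friction beyond (2), a mean velocity recomputed from the particles, or an additional selection by observations. They also do not concern the variant of [1, Section 2.1] in which each mutation is conditioned to stay in the ball.
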